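# Sharp minimax rates for transfer learning with unaligned ordinal responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the minimax risk of transfer learning between two high-dimensional cumulative-link models. Fu and Yang (2026) obtained matching bounds for this problem under a stability assumption on the pooled population fit, for fixed numbers of separated categories, an $\ell_1$ coefficient shift and a restricted range of sample sizes. We remove these restrictions. Our rate for the coefficients holds for all sample sizes, all numbers of categories and every symmetric solid class of coefficients and shifts, including all $\ell_q$ balls. Under the logistic link it also covers arbitrarily rare outcomes, with each sample size replaced by the expected number of observations outside the modal category. One procedure, built from convex programs, adapts to all these classes up to the cost of estimating a single threshold, and its rate is never worse than that of the target-only fit. It also attains the minimax excess risk for a growing number of categories. Without the stability assumption, we show that both algorithms of Fu and Yang can be inconsistent.

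## 1 Introduction

Transfer learning uses a sample from a related population, the source, to sharpen estimates for a target population. In sparse regression, Bastani (2021) fits the source and then estimates a correction from the target. Li et al. (2022) and Tian and Feng (2023) pool the samples before correcting, in linear and generalized linear models respectively. Li et al. (2022) also treat $\ell_q$ shifts with $q\in[0,1]$ and guard against poor sources by aggregation.

Pooling is sensitive to differences between the covariate distributions. He et al. (2024) observe that the constant in the pooled bounds can diverge with the dimension, and they avoid it in linear regression with a fused penalty. Li et al. (2024) use constrained joint estimation for generalized linear models. Lim and Kolar (2026) study multi-output linear regression and cap the error at the target-only rate. These guarantees require sample-size conditions and are known to be optimal in parts of the parameter range.

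The two populations may also record different outcomes, such as a graded disease stage in the source and death in the target. Fu and Yang (2026) describe this situation by two cumulative-link models with $K_s$ and $K_t$ categories. For an $s_1$-sparse source coefficient and a shift of $\ell_1$ norm at most $h$, they bound the expected squared error and the excess risk by a multiple of
$$
\frac{s_1\Lambda}{n_s+n_t}+\Big(h\sqrt{\frac{\Lambda}{n_t}}\wedge h^2\Big)+\frac{K_t-1}{n_t},\qquad \Lambda=\log\{p(n_t+1)\}. \tag{1.1}
$$
Their condition C5 assumes that the pooled population minimizer is within $O(h)$ of the target in $\ell_1$ norm. Their constants depend on $K_s$, $K_t$ and the range and gaps of the thresholds, so fine scales and rare outcomes are excluded. Their lower bound matches (1.1) for Gaussian covariates when $\log n_t\lesssim\log p$ and both $s_1$ and $h\sqrt{n_t/\log p}$ are polynomially smaller than $p$. They list $\ell_0$ shifts and adaptation to uninformative sources as open problems.

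This paper makes three contributions.

**Minimax characterization.** We find the minimax rate for the target coefficient without C5 and without sample-size conditions, for every covariate distribution in the model. The constants do not depend on the numbers of categories or on the threshold gaps. Rare outcomes enter through two effective sample sizes. The excess risk is determined whenever $K_t$ does not exceed the effective target size.

**Adaptation.** A single estimator satisfies an oracle inequality at every parameter. It covers $\ell_0$ and $\ell_q$ shifts simultaneously and retains the target-only rate when the source is uninformative. This answers the two open problems above.

**Failure of pooling.** We give Gaussian models that meet all the assumptions of Fu and Yang except C5, in which both of their algorithms are inconsistent.

Several ingredients are borrowed. The source-then-correction scheme is that of Bastani (2021), and aggregation with a target-only fit follows Li et al. (2022). We use the matching loss of Auer et al. (1996), the Slope penalty of Bogdan et al. (2015) as analyzed by Bellec et al. (2018), and the small-ball method of Mendelson (2015). Alquier et al. (2019) obtained the one-sample rate $s\log(ep/s)/n$ for logistic Slope. Wang (2020) showed that the number of events governs rare-event logistic regression in fixed dimension. The main new steps are a score bound at the rare-event scale that is uniform over cutpoints, and a threshold estimator whose analysis needs no gaps.

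Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the Supplementary Material.

## 2 Problem Formulation

### 2.1 Preliminaries

For $v\in\mathbb R^p$, let $|v|_{(1)}\ge\dots\ge|v|_{(p)}$ be its ordered absolute entries. Write $u\preceq v$ if $|u|_{(j)}\le|v|_{(j)}$ for all $j$. A nonempty set is *symmetric solid* if it contains $u$ whenever it contains some $v\succeq u$. Examples are the $k$-sparse vectors and the strong and weak $\ell_q$ balls. Put
$$
w_j=\sqrt{\log(ep/j)},\qquad W_k=\sum_{j\le k}w_j^2,\qquad \|v\|_*=\sum_jw_j|v|_{(j)},
$$
so that $W_0=0$ and $kw_k^2\le W_k\le2kw_k^2$. For vectors in $\mathbb R^{p'}$, these definitions use $p'$ in place of $p$.

Our rates are expressed through a functional familiar from Gaussian model selection (Birgé and Massart, 2001):
$$
\Gamma_M(v)=\min_{u\in\mathbb R^p}\big\{\|v-u\|_2^2+W_{\|u\|_0}/M\big\},\qquad M>0. \tag{2.1}
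$$
The definition and the subadditivity of $W_k$ give, for $M'\le M$,
$$
\Gamma_M(v)\le\|v\|_2^2,\qquad \Gamma_M(v+v')\le2\Gamma_M(v)+2\Gamma_M(v'),\qquad \Gamma_M\le\Gamma_{M'}\le\tfrac M{M'}\Gamma_M. \tag{2.2}
$$
Moreover,
$$
\tfrac12\Gamma_M(v)\le\sum_j\big(|v|_{(j)}^2\wedge w_j^2/M\big)\le\Gamma_M(v). \tag{2.3}
$$
The right inequality holds term by term. For the left one, let $u$ keep the $k$ largest entries of $v$, where $k$ is the last index with $|v|_{(k)}^2\ge w_k^2/M$, or zero if there is none.

We write $\mathrm{KL}$ for Kullback–Leibler divergence, $H$ for Hellinger distance and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

### 2.2 Heterogeneous Cumulative-Link Models

In domain $d\in\{s,t\}$ we observe $n_d$ copies of $(X^{(d)},Y^d)\in\mathbb R^p\times\{1,\dots,K_d\}$, where
$$
Y^d=k\iff\tau^d_{k-1}<X^{(d)\top}\beta_d+\epsilon_d\le\tau^d_k,\qquad -\infty=\tau_0^d<\dots<\tau^d_{K_d}=\infty .
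$$
The error $\epsilon_d$ is independent of $X^{(d)}$. It has known distribution function $F_d=1-\bar F_d$ and density $f_d$. All observations are independent, with $n_s\ge1$, $n_t\ge3$ and $K_d\ge2$. The coefficient shift is $\delta=\beta_t-\beta_s$.

### 2.3 Estimation Procedure

The procedure uses a bound $B$ on the coefficient norms and one tuning constant $A$. Its basic step splits the response at the most balanced empirical cutpoint. For a domain with link $F$, let $\Psi(y)=\int_0^yF$, which is convex for every $F$.

**Algorithm 1: Balanced-Cut Fit, $\mathrm{Fit}(I,z,D)$**

*Require:* a set $I$ of $m$ observations from one domain; an offset $z\in\mathbb R^p$; a $p\times p'$ matrix $D$ with orthonormal columns.

1. **Cut selection.** Let $m_j=\#\{i\in I:Y_i\le j\}$. Let $\hat\jmath$ be the first maximizer of $m_j\wedge(m-m_j)$, and let $\hat M$ be the maximum.
2. **Penalized fit.** With $y_i=\alpha-X_i^\top(z+Dv)$, let $(\hat\alpha,\hat v)$ minimize over $\mathbb R\times\mathbb R^{p'}$
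$$
\sum_{i\in I}\big[\Psi(y_i)-\mathbf 1\{Y_i\le\hat\jmath\}\,y_i\big]+A\sqrt{\hat M}\,\|v\|_* .
$$
If $\hat M=0$, set $\hat v=0$.

*Ensure:* the Euclidean projection of $z+D\hat v$ onto the ball of radius $B$.

When $\hat M\ge1$, both labels occur. The convex objective then has positive asymptotic slope in every direction, so a minimizer exists.

Divide the target sample into fixed parts $I_1,I_2,I_3$, each of size at least $\lfloor n_t/3\rfloor$.

**Algorithm 2: Adaptive Transfer Algorithm**

1. **Source step.** Compute $\hat\beta_s=\mathrm{Fit}(\text{source},0,\mathrm{Id})$.
2. **Target step.** Compute $b^0=\mathrm{Fit}(I_1,0,\mathrm{Id})$ and $b^1=\mathrm{Fit}(I_1,\hat\beta_s,\mathrm{Id})$.
3. **Aggregation step.** Compute $\hat\beta=\mathrm{Fit}(I_2,b^0,D)$, where $D$ is a unit vector whose span contains $b^1-b^0$.
4. **Frequency step.** Put $\hat\mu_k=(1+\#\{i:Y_i^t=k\})/(n_t+K_t)$. If the target falls under case (b) of A3 below, replace $\hat\mu$ by the probability vector $\nu$ minimizing $\mathrm{KL}(\nu,\hat\mu)$ subject to $\nu_1\wedge\nu_{K_t}\ge1/A$.
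5. **Threshold step.** Put $\hat\eta_i=X_i^{(t)\top}\hat\beta$ for $i\in I_3$. If the average of $\exp(\hat\eta_i^2/A)$ exceeds $3$, reset every $\hat\eta_i$ to zero. Define $\hat\tau_j$ by
$$
\frac1{|I_3|}\sum_{i\in I_3}F_t(\hat\tau_j-\hat\eta_i)=\hat\mu_1+\dots+\hat\mu_j .
$$

*Ensure:* the target estimator $(\hat\beta,\hat\tau)$.

## 3 Main Results

### 3.1 Assumptions and Parameter Space

For $d=s,t$ we assume the following.

**A1.** For all $v$, $\|v^\top X^{(d)}\|_{\psi_2}\le\sigma\|v\|_2$ and $\mathrm{Var}(v^\top X^{(d)})\ge c_\Sigma\|v\|_2^2$.

**A2.** $\|\beta_d\|_2\le B$.

**A3.** One of two cases holds, and the case may differ between the domains.

- (a) $F_d$ is the standard logistic distribution function, and $\iota_d/2\le\max_j(F_d\wedge\bar F_d)(\tau_j^d)\le\iota_d$ for some $\iota_d\in(0,1/2]$.
- (b) $f_d$ is positive, bounded and continuously differentiable, with $|f_d'(y)/f_d(y)|\le Le^{L|y|}$. The finite thresholds lie in $[-T,T]$. In this case we set $\iota_d=1$.

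The *effective sample sizes* are
$$
N_d=n_d\iota_d,\qquad N=N_s+N_t .
$$
Throughout, $A$ exceeds a constant determined by $\sigma,c_\Sigma,B,T$ and the links. The constants $c,C>0$, and those implied by $\asymp$, depend only on these quantities and on $A$. They do not depend on $n_d$, $p$, $K_d$ or $\iota_d$.

**Remark 3.1 (Interpretation of A3).** Case (a) places no restriction on the thresholds. It only names their degree of imbalance, which the algorithm does not need to know. In both cases, $N_d$ is comparable to the expected number of observations outside the modal category. Conditions C1–C4 of Fu and Yang (2026) imply A1, A2 and A3(b). Case (b) also admits the complementary log-log and Cauchy links, which their C4 excludes.

Case (a) cannot be extended to the probit link under A1 alone. Take a binary probit model with $X=\pm1$ equally likely, and compare the coefficient–threshold pairs $(1,\tau)$ and $(2,\tau+1)$. They agree at $X=1$. If $n\bar F(\tau+1)\to0$ and $n\bar F(\tau-1)\to\infty$, they are asymptotically indistinguishable although the expected number of events diverges.

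For symmetric solid sets $\mathcal S,\mathcal V\subseteq\mathbb R^p$, let $\Theta(\mathcal S,\mathcal V)$ consist of all parameters that satisfy A2 and A3 with $\beta_s\in\mathcal S$ and $\delta\in\mathcal V$. The covariate laws, links, class counts and $\iota_d$ are held fixed. Define
$$
\Gamma_M(\mathcal S)=\sup\{\Gamma_M(v):v\in\mathcal S,\ \|v\|_2\le B\},\qquad r^*=\Gamma_N(\mathcal S)+\Gamma_{N_t}(\mathcal V).
$$

### 3.2 Convergence Rates for Estimation

**Lemma 3.2 (Error Bound of the Balanced-Cut Fit).** Assume A1–A3. Apply Algorithm 1 to $m$ observations from domain $d$, with nonrandom $z$ and $D$. For each $u\in\mathbb R^{p'}$ and $x\ge1$, with probability at least $1-Ce^{-x}$,
$$
\|\mathrm{Fit}(I,z,D)-\beta_d\|_2^2\le C\Big\{\|z+Du-\beta_d\|_2^2+\frac{W_{\|u\|_0}+x}{m\iota_d}\Big\}.
$$

*Proof.* See Supplement A.

**Theorem 3.3 (Oracle Inequality).** Assume A1–A3 and put
$$
\mathcal R=\min\big\{\Gamma_{N_t}(\beta_t),\ \Gamma_N(\beta_s)+\Gamma_{N_t}(\delta)\big\}.
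$$
For every $x\ge1$, Algorithm 2 satisfies $\|\hat\beta-\beta_t\|_2^2\le C(\mathcal R+x/N_t)$ with probability at least $1-Ce^{-x}$. Consequently,
$$
\mathbb E\|\hat\beta-\beta_t\|_2^2\le C(\mathcal R+1/N_t).
$$

*Proof.* See Supplement B.

**Theorem 3.4 (Minimax Estimation Rate).** For every pair of covariate laws satisfying A1 and all symmetric solid $\mathcal S,\mathcal V$,
$$
\inf_{\tilde\beta}\sup_{\Theta(\mathcal S,\mathcal V)}\mathbb E\|\tilde\beta-\beta_t\|_2^2\asymp\Gamma_{N_s+N_t}(\mathcal S)+\Gamma_{N_t}(\mathcal V).
$$
The lower bound holds even if all thresholds are known. Algorithm 2 has risk at most $C(r^*+1/N_t)$ on all these classes simultaneously.

*Proof.* See Supplement C.

To make the rate explicit, put $\varrho_0(h)=h\log(ep/h)/N_t$ for $h\in\{1,\dots,p\}$. For $0<q\le2$ and $h>0$, put
$$
\varrho_q(h)=h^2\ \wedge\ h^q\left\{\frac1{N_t}\log\Big(e+\frac p{h^qN_t^{q/2}}\Big)\right\}^{1-q/2}\wedge\ \frac p{N_t},
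$$
with $\varrho_q(0)=0$. This is the $\ell_q$-ball rate of the Gaussian sequence model (Donoho and Johnstone, 1994; Birgé and Massart, 2001).

**Corollary 3.5 (Sparse Coefficients and $\ell_q$ Shifts).** Let $1\le s_1\le p$ and $q\in[0,2]$, and allow the constants to depend on $q$. Under A1–A3, the minimax squared error over $\|\beta_s\|_0\le s_1$, $\|\delta\|_q\le h$ has order
$$
1\wedge\Big\{\frac{s_1\log(ep/s_1)}{N_s+N_t}+\varrho_q(h)\Big\}.
$$
If sparsity is imposed on $\beta_t$ instead, the same statement holds with $\varrho_q(h)$ replaced by $\varrho_q(h)\wedge\{s_1\log(ep/s_1)/N_t\}$. In both cases, Algorithm 2 attains the rate up to the additive term $1/N_t$.

*Proof.* See Supplement C.

For $\ell_1$ loss we add a thresholding step, which uses $N_s$ and $N_t$ but not $s_1$ or $h$. Let $\mathsf H_M(v)$ be a minimizer in (2.1). Put $z=\mathsf H_N(\hat\beta_s)$ if $N_s\ge N_t$ and $z=0$ otherwise, and define $\hat\beta^\dagger=z+\mathsf H_{N_t}(\hat\beta-z)$.

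**Proposition 3.6 ($\ell_1$ Error).** Assume A1–A3, $\|\beta_s\|_0\le s_1$ and $\|\delta\|_1\le h$. Then
$$
\mathbb E\|\hat\beta^\dagger-\beta_t\|_2^2\le C\Big\{\frac{W_{s_1}}N+\Gamma_{N_t}(\delta)+\frac1{N_t}\Big\},\qquad
\mathbb E\|\hat\beta^\dagger-\beta_t\|_1\le C\Big\{s_1\sqrt{\frac{\log(ep/s_1)}N}+h+\frac1{\sqrt{N_t}}\Big\}.
$$
If $s_1\log(ep/s_1)\le N$ and $h\le\sqrt p\wedge(p/\sqrt{N_t})$, the first two terms of the $\ell_1$ bound are also a minimax lower bound, up to a constant.

*Proof.* See Supplements B and C.

**Remark 3.7 (Interpretation of the rates).** The class counts do not appear in the coefficient rate. With bounded coefficients, a fine response scale improves the rate only by making a balanced cut available. This gain can be large. If $n_s=n_t$, the source is balanced and the target event has probability of order $\iota_t\to0$, transfer reduces the sparse term by the factor $\iota_t$. On the other hand, $\mathcal R\le\Gamma_{N_t}(\beta_t)$ for every source. By Lemma C.3, no target-only estimator has a better rate than $\Gamma_{N_t}(\beta_t)$ over $\{\beta:\beta\preceq\beta_t\}$.

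### 3.3 Minimax Optimality for Excess Risk

Let $\pi_t(x)$ be the true vector of conditional target probabilities. The excess log-loss of a predictor $\tilde\pi$ is $\mathcal E(\tilde\pi)=\mathbb E_X\mathrm{KL}\{\pi_t(X),\tilde\pi(X)\}$, where $X$ is a new target covariate. Let $\hat\pi$ be the model with parameter $(\hat\beta,\hat\tau)$.

**Theorem 3.8 (Excess Risk Bounds).** Under A1–A3,
$$
\mathbb E\,\mathcal E(\hat\pi)+\mathbb E\max_j|F_t(\hat\tau_j)-F_t(\tau_j^t)|^2\le C\Big\{\iota_t\mathcal R+\frac{K_t-1}{n_t}\Big\}.
$$
In the setting of Theorem 3.4, with the infimum over all data-dependent predictors,
$$
\inf_{\tilde\pi}\sup_{\Theta(\mathcal S,\mathcal V)}\mathbb E\,\mathcal E(\tilde\pi)\ge c\Big\{\iota_tr^*+\Big(\frac{K_t-1}{n_t}\wedge\iota_t\Big)\Big\}.
$$
Hence, whenever $K_t\le N_t$, Algorithm 2 is minimax rate-optimal on every class $\Theta(\mathcal S,\mathcal V)$.

*Proof.* See Supplements C and D.

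**Remark 3.9 (Comparison with earlier ordinal rates).** In the setting of Fu and Yang (2026), $N_d=n_d$ and $K_t$ is fixed. After clipping $\hat\tau$ to $[-T,T]$, Theorem 3.8 gives $\mathbb E\|\hat\tau-\tau^t\|_2^2\le C(\mathcal R+1/n_t)$. Our estimators therefore attain all the expected $\ell_2$, $\ell_1$ and excess-risk bounds of their Theorems 3.4 and 3.8, without C5 or their sample-size conditions. The factor $\Lambda$ in (1.1) is replaced by the logarithms of Corollary 3.5, which cannot be reduced further.

### 3.4 Failure of Pooling

The two algorithms of Fu and Yang first minimize the pooled average negative log-likelihood plus $\lambda_{\rm pool}\|\beta\|_1$. They then minimize a target average negative log-likelihood plus $\lambda_t\|\beta-\hat\beta_{\rm pool}\|_1$. One algorithm gives half of the target sample to each step, and the other uses the whole sample twice. We take the penalties prescribed for their expected bounds, with any sufficiently large fixed multiplier. Write $\psi^*=(\beta_t,\tau^t)$.

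**Proposition 3.10 (Inconsistency without C5).** There are constants $h,c_0>0$ and a sequence of binary logistic models with Gaussian covariates, $n_s=n_t=p=n$, $\beta_s=0$ and $\beta_t=he_1$, with the following properties. Conditions C1–C4 and the sample-size conditions of Fu and Yang (2026) hold, but the output $\hat\psi$ of either of their algorithms satisfies
$$
\liminf_{n\to\infty}\mathbb P(\|\hat\psi-\psi^*\|_2\ge c_0)\ge0.9 .
$$

*Proof.* See Supplement E.

In the same models, Theorems 3.3 and 3.8 give squared coefficient error and excess risk $O(\log n/n)$ for Algorithm 2.

## 4 Discussion

The difficulty of transfer between ordinal responses is determined by the ordered entries of $\beta_s$ and $\delta$ and by two effective sample sizes. Prediction adds the cost $(K_t-1)/n_t$. No similarity between the covariate distributions is needed beyond A1.

Some limitations remain. The links are known and the coefficient norms are bounded, and with strong signals several cuts may carry much more information than one. Our results concern rates, and both the single cut and the sample splitting may lose constant factors. Deviation bounds are proved for the coefficients, while thresholds and excess risk are treated in expectation. We have not determined the sharp Euclidean rate for a threshold vector of growing length.

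## References

Alquier, P., Cottet, V. and Lecué, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.* 47, 2117–2144.

Auer, P., Herbster, M. and Warmuth, M. K. (1996). Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems* 8.

Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. *Management Science* 67, 2964–2984.

Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: Improved oracle bounds and optimality. *Ann. Statist.* 46, 3603–3642.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3, 203–268.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E. J. (2015). SLOPE: Adaptive variable selection via convex optimization. *Ann. Appl. Stat.* 9, 1103–1140.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 146–158.

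Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99, 277–303.

Fu, R. and Yang, Y. (2026). High-dimensional transfer learning with unaligned ordinal responses. arXiv:2611.20411.

He, Z., Sun, Y., Liu, J. and Li, R. (2024). TransFusion: Covariate-shift robust transfer learning for high-dimensional regression. *AISTATS*; arXiv:2404.01153.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84, 149–173.

Li, S., Zhang, L., Cai, T. T. and Li, H. (2024). Estimation and inference for high-dimensional generalized linear models with knowledge transfer. *J. Amer. Statist. Assoc.* 119, 1274–1285.

Lim, S. and Kolar, M. (2026). Joint-sparse transfer learning for high-dimensional multi-output regression. arXiv:2609.30879.

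Mendelson, S. (2015). Learning without concentration. *J. ACM* 62(3), Article 21.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.* 118, 2684–2697.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, H. (2020). Logistic regression for massive data with rare events. *ICML*; arXiv:2006.00683.

# Supplementary Material

We use the standard symmetrization, contraction and Lévy inequalities (Ledoux and Talagrand, 1991) and the inequalities of Fano, Pinsker and Assouad (Tsybakov, 2009).

## A Proof of Lemma 3.2

Drop the domain index. Put $M=m\iota$, $\tilde X=(1,-X^\top)^\top$, $b_0=z+Du$ and
$$
\rho^2=\|b_0-\beta\|_2^2+(W_{\|u\|_0}+x)/M .
$$
The loss is at most $4B^2$, so we may assume $\rho\le c_*$ for a small constant $c_*\le1$, chosen last. Then $\|b_0\|_2\le B+1$, $m\ge M\ge c_*^{-2}$, and each probability $e^{-cM}$ below is at most $e^{-x}$.

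### A.1 Properties of the Model and the Selected Cut

In case (a), the functions $\log F$, $\log\bar F$ and $\log f$ are 1-Lipschitz, and $f=F\bar F$. By A1, for $\|b\|_2\le B+1$ and all $t$,
$$
\mathbb EF(t-X^\top b)\asymp F(t),\qquad\mathbb E\bar F(t-X^\top b)\asymp\bar F(t). \tag{A.1}
$$
In case (b), all four quantities have order one for $|t|\le T$.

Call $\tau_j$ *balanced* if $(F\wedge\bar F)(\tau_j)\ge c\iota$. By A3, a balanced threshold exists. In both cases, for each fixed $R$,
$$
f(\tau_j+y)\le C\iota e^{|y|}\ \text{ for all }j,y;\qquad f(\tau_j+y)\ge c_R\iota\ \text{ for balanced }\tau_j,\ |y|\le R+1. \tag{A.2}
$$

A1 bounds $\|\mathbb EX\|_2$, and therefore gives $\mathbb E(a^\top\tilde X)^2\ge c$ for unit $a\in\mathbb R^{p+1}$. The Paley–Zygmund inequality and the sub-Gaussian tails then provide constants $\kappa,\kappa'\in(0,1)$ and $R$ such that
$$
\mathbb P\big(|a^\top\tilde X|\ge2\kappa,\ |X^\top b|\vee|X^\top b'|\le R\big)\ge\kappa' \tag{A.3}
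$$
for all unit $a$ and all $\|b\|_2,\|b'\|_2\le B+1$.

We claim that, with probability at least $1-Ce^{-cM}$,
$$
c_1M\le\hat M\le CM\quad\text{and}\quad\tau_{\hat\jmath}\text{ is balanced}. \tag{A.4}
$$
Chernoff's inequality at a balanced threshold and (A.1) give $\hat M\ge c_1M$. The remaining statements are automatic in case (b).

In case (a), let $t_\vartheta=F^{-1}(\vartheta\iota)$ for $\vartheta\in(0,1]$. By (A.1), the numbers of latent variables $X_i^\top\beta+\epsilon_i$ below $t_\vartheta$ and above $-t_\vartheta$ are binomial with means at most $C\vartheta M$. For a small fixed $\vartheta$, both counts are less than $c_1M$ with the stated probability. This forces $|\tau_{\hat\jmath}|<|t_\vartheta|$, so $\tau_{\hat\jmath}$ is balanced. Every threshold is at most $t_1$ or at least $-t_1$, so taking $\vartheta=1$ gives $\hat M\le CM$.

### A.2 Bounds for the Loss Gradients

For each cut $j$, define
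$$
g_j=\sum_i\big[\mathbf 1\{Y_i\le j\}-F(\tau_j-X_i^\top b_0)\big]\tilde X_i .
$$
The mean value theorem, (A.2) and Hölder's inequality give
$$
\|\mathbb Eg_j\|_2\le CM\|b_0-\beta\|_2. \tag{A.5}
$$

**Lemma A.1.** There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Ce^{-cM}$ such that, for every unit $a$ and $y\ge1$,
$$
\mathbb P\Big(\mathcal G,\ \max_j|a^\top(g_j-\mathbb Eg_j)|>C\sqrt{My}\Big)\le Ce^{-y}.
$$

*Proof.* Put $t_1=F^{-1}(\iota)$, which is $+\infty$ in case (b). We treat the thresholds $\tau_j\le t_1$. In case (a), the others satisfy $\tau_j\ge-t_1$ and are handled by reversing the response scale.

For $b\in\{\beta,b_0\}$, let $V_i=X_i^\top b+\epsilon_i$, $J=\{i:V_i\le t_1\}$, $\nu=|J|$ and $\bar\nu=\mathbb E\nu\asymp M$. For $t\le t_1$, define
$$
S_b(t)=\sum_i\big(\mathbf 1\{V_i\le t\}a^\top\tilde X_i-\mathbb E[\mathbf 1\{V_i\le t\}a^\top\tilde X_i]\big).
$$
Given $J$, the pairs $(X_i,V_i)$, $i\in J$, are independent with a common law $Q$. By (A.1), the density of $X$ under $Q$ with respect to its original law is at most $Ce^{|X^\top b|}$. Cauchy–Schwarz then shows that $a^\top\tilde X$ has bounded sub-Gaussian norm under $Q$. Write
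$$
S_b(t)=S^\circ(t)+(\nu-\bar\nu)\,\mathbb E_Q[\mathbf 1\{V\le t\}a^\top\tilde X],
$$
where $S^\circ$ is the sum over $J$ centered under $Q$.

Symmetrize $S^\circ$ with independent signs $\zeta_i$. After sorting by $V_i$, the supremum over $t$ is bounded by a maximum of partial sums. Lévy's inequality gives, for every $\lambda>0$,
$$
\mathbb E\big[e^{\lambda\sup_t|S^\circ(t)|}\mid J\big]\le2\,\mathbb E\big[e^{2\lambda|\sum_{i\in J}\zeta_ia^\top\tilde X_i|}\mid J\big]\le4e^{C\lambda^2\nu}.
$$
Next, $\mathbb Ee^{\theta\nu}\le\exp\{\bar\nu(e^\theta-1)\}$ for all real $\theta$. For $\theta\ge0$ we have $e^{\theta-\theta^2}\le1+\theta$ and $e^{-\theta}\le1-\theta+\theta^2$, so
$$
\mathbb E\exp\{\theta|\nu-\bar\nu|-\theta^2\nu\}\le2e^{\theta^2\bar\nu}.
$$
Combining the last two displays yields
$$
\mathbb E\exp\Big\{\lambda\sup_{t\le t_1}|S_b(t)|-C\lambda^2\nu\Big\}\le8e^{C\lambda^2M}. \tag{A.6}
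$$
By Jensen's inequality, (A.6) also holds when $S_b$ and $\nu$ are replaced by their conditional expectations given $\mathbf X=(X_1,\dots,X_m)$.

Now $a^\top(g_j-\mathbb Eg_j)=S_\beta(\tau_j)-\mathbb E[S_{b_0}(\tau_j)\mid\mathbf X]$. Let $\mathcal G$ require that $\nu\le CM$ for $b=\beta$ and that $\mathbb E[\nu\mid\mathbf X]\le CM$ for $b=b_0$, together with the reversed versions in case (a). These are sums of independent $[0,1]$-valued variables that do not involve $a$. Chernoff's inequality bounds $\mathbb P(\mathcal G^c)$. Markov's inequality in (A.6), with $\lambda=\sqrt{y/M}$, completes the proof. ∎

The next lemma adapts an argument of Bellec et al. (2018). Write $\Delta=(\Delta_0,v)\in\mathbb R\times\mathbb R^{p'}$.

**Lemma A.2.** Let $M'>0$, let $\mathcal G$ be an event, and let $G_j\in\mathbb R^{1+p'}$ be random vectors. Suppose $\mathbb P(\mathcal G,\max_j|a^\top G_j|>C\sqrt{M'y})\le Ce^{-y}$ for all unit $a$ and $y\ge1$. Then, for $x\ge1$, on $\mathcal G$ and outside an event of probability $Ce^{-x}$,
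$$
|G_j^\top\Delta|\le C\sqrt{M'}\big(\|v\|_*+\sqrt x\,\|\Delta\|_2\big)\quad\text{for all }j,\Delta .
$$

*Proof.* The first coordinate is covered by taking $y=x$. Let $G$ denote the remaining block of any $G_j$. Choose a $1/2$-net of the unit sphere on each support of size $k$. Together these nets have at most $\binom{p'}k5^k\le e^{3kw_k^2}$ points. Apply the hypothesis with $y=x+4kw_k^2$ and sum over $k$. Outside an event of probability $Ce^{-x}$,
$$
\sum_{l\le k}|G|_{(l)}^2\le CM'(kw_k^2+x)\quad\text{for all }j,k .
$$
Let $k_0$ be the last index with $k_0w_{k_0}^2\le x$, or zero if there is none. The $k_0$ largest entries of $G$ have squared norm at most $CM'x$. For $l>k_0$, the display gives $|G|_{(l)}^2\le CM'w_l^2$. Cauchy–Schwarz and the rearrangement inequality give the result. ∎

Put $U_i=(1,-X_i^\top D)^\top$ and $\xi_i=\tau_{\hat\jmath}-X_i^\top b_0$. By (A.5) and the two lemmas, with probability at least $1-Ce^{-x}$, for all $\Delta$,
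$$
\sum_i\big[\mathbf 1\{Y_i\le\hat\jmath\}-F(\xi_i)\big]U_i^\top\Delta\le C_2\sqrt M\|v\|_*+CM\rho\|\Delta\|_2. \tag{A.7}
$$
Neither $C_2$ nor $c_1$ depends on $A$.

### A.3 Restricted Strong Convexity

Define
$$
\mathcal D(\Delta)=\sum_i\{\Psi(\xi_i+U_i^\top\Delta)-\Psi(\xi_i)-F(\xi_i)U_i^\top\Delta\}.
$$
Every summand is nonnegative. Put $\chi_i=\mathbf 1\{|X_i^\top b_0|\le R\}$, $\phi(y)=1\wedge(|y|/\kappa-1)_+$ and $\mathcal C=\{\Delta:\|\Delta\|_2=1,\ \|v\|_*\le c_2\sqrt m\}$. By (A.3), $\mathbb E\chi_i\phi(U_i^\top\Delta)\ge\kappa'$ on $\mathcal C$.

The vector $\sum_i\zeta_i\chi_iU_i$ satisfies the hypothesis of Lemma A.2 with $M'=m$ and $\mathcal G$ the whole space. Symmetrization, contraction and integration of the resulting tail give
$$
\mathbb E\sup_{\Delta\in\mathcal C}\Big|\sum_i\{\chi_i\phi(U_i^\top\Delta)-\mathbb E\chi_i\phi(U_i^\top\Delta)\}\Big|\le C(c_2m+\sqrt m).
$$
This is at most $\kappa'm/4$ when $c_2$ and $c_*$ are small. By the bounded-differences inequality, with probability at least $1-e^{-cm}$, every $\Delta\in\mathcal C$ has at least $\kappa'm/2$ indices with $\chi_i=1$ and $|U_i^\top\Delta|\ge\kappa$.

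On (A.4), the lower bound in (A.2) shows that each such index contributes at least $c\iota\theta^2$ to $\mathcal D(\theta\Delta)$ for $0\le\theta\le1$. Using convexity for $\theta>1$, we obtain
$$
\mathcal D(\Delta)\ge cM(\|\Delta\|_2^2\wedge\|\Delta\|_2)\quad\text{whenever }\|v\|_*\le c_2\sqrt m\,\|\Delta\|_2. \tag{A.8}
$$

### A.4 Completion of the Proof

Work on (A.4), (A.7) and (A.8). Let $k=\|u\|_0$ and $\Delta=(\hat\alpha-\tau_{\hat\jmath},v)$ with $v=\hat v-u$. For $A\ge2C_2/\sqrt{c_1}$, the penalty level $\lambda=A\sqrt{\hat M}$ satisfies $2C_2\sqrt M\le\lambda\le C\sqrt M$.

The norm $\|\cdot\|_*$ is a maximum over assignments of weights to coordinates. Assign the first $k$ weights to the support of $u$ in the order of $|u|$, and the others in the order of $|v|$. This gives
$$
\|u\|_*-\|u+v\|_*\le\sum_{l\le k}w_l|v|_{(l)}-\sum_{l>k}w_l|v|_{(l)}\le2\sqrt{W_k}\|v\|_2-\|v\|_* .
$$
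Comparing the objective at $(\hat\alpha,\hat v)$ and $(\tau_{\hat\jmath},u)$, and using (A.7), we find
$$
\mathcal D(\Delta)+\tfrac\lambda2\|v\|_*\le CM\rho\|\Delta\|_2 .
$$
Thus $\|v\|_*\le Cc_*\sqrt m\|\Delta\|_2$, and (A.8) applies for small $c_*$. It yields $\|\Delta\|_2\wedge1\le C\rho<1$. Hence $\|z+D\hat v-\beta\|_2\le C\rho$. Projection onto a ball containing $\beta$ does not increase this distance. ∎

## B Proofs of the Estimation Upper Bounds

### B.1 Proof of Theorem 3.3

Apply Lemma 3.2 to each of the four fits, conditionally on the data that determine its offset and its matrix $D$. For the first three fits, choose $u$ to be a minimizer in (2.1) for $\beta_s$, $\beta_t$ and $\delta$ respectively. For the last fit, choose the $u\in\mathbb R$ corresponding to the better of $b^0$ and $b^1$, and note that $W_1=1$ when $p'=1$. With probability at least $1-Ce^{-x}$,
$$
\begin{aligned}
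\|\hat\beta_s-\beta_s\|_2^2&\le C\{\Gamma_{N_s}(\beta_s)+x/N_s\},\\
\|b^0-\beta_t\|_2^2&\le C\{\Gamma_{N_t}(\beta_t)+x/N_t\},\\
\|b^1-\beta_t\|_2^2&\le C\{\|\hat\beta_s-\beta_s\|_2^2+\Gamma_{N_t}(\delta)+x/N_t\},\\
\|\hat\beta-\beta_t\|_2^2&\le C\{\|b^0-\beta_t\|_2^2\wedge\|b^1-\beta_t\|_2^2+x/N_t\}.
\end{aligned}\tag{B.1}
$$
The bound for $b^0$ gives the first entry of $\mathcal R$. If $N_s\ge N_t$, then $N_s\ge N/2$, and the bound for $b^1$ gives the second entry. If $N_s<N_t$, then (2.2) gives $\Gamma_{N_t}(\beta_t)\le4\Gamma_N(\beta_s)+2\Gamma_{N_t}(\delta)$, so the bound for $b^0$ suffices. Integration over $x$ proves the expected bound. ∎

### B.2 Upper Bounds in Proposition 3.6

We first prove a deterministic statement. Let $v=v_1+v_2$ with $\|v_2\|_1\le h$, let $M\le N$, and put $\rho^2=W_{s_1}/N+\Gamma_M(v_2)+x/M$. Suppose that $\|\hat v-v\|_2^2+W_{\|v_1\|_0}/M\le C\rho^2$. Then $u=\mathsf H_M(\hat v)$ satisfies
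$$
\|u-v\|_2\le C\rho,\qquad\|u-v\|_1\le C\big\{\sqrt{s_1W_{s_1}/N}+h+x/\sqrt M\big\}. \tag{B.2}
$$

By (2.2), $\Gamma_M(\hat v)\le C\rho^2$, which gives the first bound. It also gives $W_k\le CM\rho^2$, where $k$ is the size of the union of the supports of $u$ and $v_1$. We have $\|u-v\|_1\le C\sqrt k\rho+h$, and we may assume $k\ge1$. Use the inequality $W_l/W_k\le2(l/k)\log(ek/l)$, valid for $1\le l\le k$, and consider the largest term of $\rho^2$.

- If it is $x/M$, then $k\le W_k\le Cx$, so $\sqrt k\rho\le Cx/\sqrt M$.
- If it is $W_{s_1}/N$, then $W_k\le CW_{s_1}$, so $k\le Cs_1$.
- If it is $\Gamma_M(v_2)$, then $l=\lfloor ck\rfloor$ satisfies $W_l/M\le\Gamma_M(v_2)/2$ for small $c$. Keeping the $l$ largest entries of $v_2$ gives $\Gamma_M(v_2)\le W_l/M+h^2/(l+1)$. Hence $k\rho^2\le Ch^2$.

This proves (B.2).

Now work on (B.1). If $N_s\ge N_t$, apply (B.2) with $(\hat v,v_1,v_2,M)$ equal first to $(\hat\beta_s,\beta_s,0,N)$ and then to $(\hat\beta-z,0,\delta,N_t)$. If $N_s<N_t$, apply it with $(\hat\beta,\beta_s,\delta,N_t)$. Adding the errors and integrating over $x$ gives both bounds. ∎

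## C Proofs of the Minimax Rates

### C.1 KL and Hellinger Bounds

Fix a domain. Let $\mathcal I=\mathbb R$ in case (a), and let $\mathcal I=[-T',T']$ in case (b), for any fixed $T'\ge T$. For increasing threshold vectors with entries in $\mathcal I$, define
$$
\pi_k(\tau,\eta)=F(\tau_k-\eta)-F(\tau_{k-1}-\eta),\qquad\gamma_k(\tau,\eta)=\pi_k(\tau,\eta)/\pi_k(\tau,0).
$$
The ratio $\gamma_k$ remains regular when adjacent thresholds approach each other.

**Lemma C.1.** Uniformly in $K$, $k$ and the thresholds:

1. $\gamma_k(\tau,\eta)\le Ce^{|\eta|}$, and $\gamma_k(\tau,\eta)$ is bounded away from zero for $\eta$ in a fixed bounded set;
2. $|\log\gamma_k(\tau,\eta)-\log\gamma_k(\tau',\eta)|\le Ce^{C|\eta|}\max_j|F(\tau_j)-F(\tau_j')|$;
3. $|\partial_\eta\log\gamma_k(\tau,\eta)|\le Ce^{C|\eta|}\{1-\pi_k(\tau,0)\}$.

*Proof.* In case (a), part 1 follows from $e^{-|\eta|}\le f(t-\eta)/f(t)\le e^{|\eta|}$. With $Q(y)=y+(1-y)e^\eta$, we have $F(t-\eta)=F(t)/Q(F(t))$, and hence
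$$
\gamma_k(\tau,\eta)=\frac{e^\eta}{Q(F(\tau_{k-1}))\,Q(F(\tau_k))}.
$$
Part 2 follows because $|Q'/Q|\le e^{|\eta|}$ on $[0,1]$. Also $\partial_\eta\log\gamma_k=F(\tau_{k-1}-\eta)-\bar F(\tau_k-\eta)$. Its absolute value is at most $e^{|\eta|}\{F(\tau_{k-1})+\bar F(\tau_k)\}$, which gives part 3.

In case (b), part 1 holds because $f$ is bounded above, and bounded below on compact sets. Here $1-\pi_k(\tau,0)\ge c$ and $|\tau_j-\tau_j'|\le C|F(\tau_j)-F(\tau_j')|$. It therefore suffices to bound the partial derivatives of $\log\gamma_k$ by $Ce^{C|\eta|}$.

For an interior category, $\gamma_k=\bar f(\eta)/\bar f(0)$, where
$$
\bar f(\eta)=\int_0^1f\{(1-y)\tau_{k-1}+y\tau_k-\eta\}\,dy ,
$$
and the bound on $f'/f$ gives the claim. For the two end categories, put $\ell=(1+Le^{L(|y|+1)})^{-1}$. Then $f\ge f(y)/e$ on $[y-\ell,y+\ell]$, so $f(y)/(F\wedge\bar F)(y)\le e/\ell$. This gives the claim for them as well. ∎

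For $\tau$ satisfying A3, write $\pi_k^0=\pi_k(\tau,0)$. Some category has $1-\pi_k^0\le2\iota$, so
$$
\sum_k\pi_k^0(1-\pi_k^0)\le4\iota. \tag{C.1}
$$

Let $\mathsf d(x,y)=x\log(x/y)-x+y$, so that $\mathrm{KL}(\mu,\mu')=\sum_k\mathsf d(\mu_k,\mu_k')$. For all positive $a,a',x,y$,
$$
\mathsf d(ax,a'y)\le4(a\vee a')\{\mathsf d(x,y)+x\log^2(a'/a)\}. \tag{C.2}
$$
To see this, put $\varphi(r)=e^r-1-r$, $r=\log(y/x)$ and $s=\log(a'/a)$. Then $\mathsf d(x,y)=x\varphi(r)$, and the left side of (C.2) equals
$$
ax\,\varphi(r+s)=ax\{e^s\varphi(r)+\varphi(s)+r(e^s-1)\}.
$$
Now use $\varphi(s)\le(1\vee e^s)s^2/2$, $|e^s-1|\le(1\vee e^s)(|s|\wedge1)$, and
$$
|r|(|s|\wedge1)\le s^2+(r^2\wedge|r|)\le s^2+e\,\varphi(r).
$$

**Lemma C.2.** Let $P_\beta$ be the law of one observation, with fixed thresholds satisfying A3. For $\|\beta\|_2,\|\beta'\|_2\le B$,
$$
c\iota\|\beta-\beta'\|_2^2\le H^2(P_\beta,P_{\beta'})\le\mathrm{KL}(P_\beta,P_{\beta'})\le C\iota\|\beta-\beta'\|_2^2 .
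$$

*Proof.* For the upper bound, apply (C.2) with $x=y=\pi_k^0$, $a=\gamma_k(\tau,X^\top\beta)$ and $a'=\gamma_k(\tau,X^\top\beta')$. Then use parts 1 and 3 of Lemma C.1, Hölder's inequality and (C.1).

For the lower bound, merge the categories on each side of a balanced threshold $\tau_j$. This cannot increase $H$. Reversing the scale if necessary, assume $F(\tau_j)\le\iota$. By (A.2), the derivative of $y\mapsto\sqrt{F(\tau_j+y)}$ is at least $c\sqrt\iota$ on $[-R,R]$. The mean value theorem and (A.3) give the result. ∎

### C.2 A Lower Bound for Each Coefficient Profile

**Lemma C.3.** Let $\|v\|_2\le B$ and fix thresholds satisfying A3. Consider either (i) $\beta_s=\beta_t$ with $M=N$, or (ii) $\beta_s=0$ with $M=N_t$. There is a finite family of vectors $\beta_t\preceq v$ on which every estimator satisfies, for $r\in\{1,2\}$,
$$
\max_{\beta_t}\mathbb E\|\tilde\beta-\beta_t\|_r^r\ge c\sum_{j\le p}\big(|v|_{(j)}\wedge w_j/\sqrt M\big)^r .
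$$

*Proof.* We use the classical prior with one spike per block, with unequal block sizes. Let $J=1\vee\lfloor p/4\rfloor\ge p/8$. Since $\sum_{j\le J}\lfloor\sqrt{p/j}\rfloor\le p$, there are disjoint coordinate sets $G_1,\dots,G_J$ with $|G_j|=\lfloor\sqrt{p/j}\rfloor$. They satisfy $w_j^2\le4\log(2|G_j|)$.

For a small constant $\vartheta\le1$, put $a_j=\vartheta(|v|_{(j)}\wedge w_j/\sqrt M)$. Let $\beta_t=\sum_{j\le J}a_jZ_j$, where the $Z_j$ are independent and uniform on $\{\pm e_l:l\in G_j\}$. Then $\beta_t\preceq v$.

Condition on all blocks except the $j$th. By Lemma C.2, the divergence between the sample laws for any two values of $Z_j$ is at most $CMa_j^2\le C\vartheta^2\log(2|G_j|)$. For small $\vartheta$, any test of $Z_j$ therefore errs with probability at least $1/4$. This follows from Fano's inequality if $|G_j|\ge2$ and from Pinsker's inequality if $|G_j|=1$.

Applying this to the nearest-point test shows that block $j$ contributes at least $(a_j/2)^r/4$ to the Bayes risk. Sum over $j\le J$, and use $J\ge p/8$ and the monotonicity of the summands. ∎

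### C.3 Proofs of Theorem 3.4, Corollary 3.5 and the $\ell_1$ Lower Bound

*Proof of Theorem 3.4.* Use Lemma C.3(i) with $v\in\mathcal S$ and Lemma C.3(ii) with $v\in\mathcal V$. Both families lie in $\Theta(\mathcal S,\mathcal V)$. By (2.3), the minimax risk is at least $cr^*$.

For the upper bound, note that $\delta/2\in\mathcal V$ has norm at most $B$, so $\Gamma_{N_t}(\delta)\le4\Gamma_{N_t}(\mathcal V)$. Theorem 3.3 gives the risk bound $C(r^*+1/N_t)$.

It remains to remove the term $1/N_t$ when $r^*<1/N_t$. If $\Gamma_M(v)<1/M$, the minimizer in (2.1) is zero and $\Gamma_M(v)=\|v\|_2^2$. Hence $\|\delta\|_2^2\le4r^*$. If $r^*<1/N$, then also $\|\beta_s\|_2^2\le r^*$, and the zero estimator suffices. If $r^*\ge1/N$ and $N_s\ge N_t$, the estimator $\hat\beta_s$ suffices by (B.1). In the remaining case, $1/N_t\le2/N\le2r^*$. ∎

*Proof of Corollary 3.5.* By (2.2) and (2.3), a vector with $k$ equal nonzero entries and $\|v\|_2^2\le kw_k^2/M$ has $\Gamma_M(v)=\|v\|_2^2$. The set of $k$-sparse vectors therefore has $\Gamma_M\asymp1\wedge(kw_k^2/M)$. This evaluates the sparse term and the case $q=0$.

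For $q>0$, let $\mathcal V$ be the $\ell_q$ ball of radius $h>0$, put $M=N_t$, and define
$$
\varrho'=\max_{1\le k\le p}\big\{(kw_k^2/M)\wedge h^2k^{1-2/q}\big\}.
$$
Vectors with equal nonzero entries give $\Gamma_M(\mathcal V)\ge B^2\wedge\varrho'$. Conversely, let $k$ be the last index with $kw_k^2/M\le h^2k^{1-2/q}$, or zero if there is none. If $k<p$, every $v\in\mathcal V$ has
$$
\sum_{j>k}|v|_{(j)}^2\le h^q|v|_{(k+1)}^{2-q}\le h^2(k+1)^{1-2/q}\le\varrho' .
$$
Hence $\Gamma_M(v)\le3\varrho'$, and $\Gamma_M(\mathcal V)\asymp1\wedge\varrho'$.

The first entry in $\varrho'$ increases with $k$ and the second does not. They cross where $kw_k^q=y:=h^qM^{q/2}$. If $y\ge p$, then $\varrho'=p/M$. If $y\le w_1^q$, then $\varrho'=h^2$. In these two cases, the other two terms of $\varrho_q(h)$ are at least $c\varrho'$. Otherwise, the real root $k\in[1,p]$ has $w_k^2\asymp\log(e+p/y)$, so
$$
\varrho'\asymp y\log^{1-q/2}(e+p/y)/M,
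$$
while always $\varrho'\le h^2\wedge p/M$. Thus $\varrho'\asymp\varrho_q(h)$, and Theorem 3.4 gives the source-sparse rate.

For target sparsity, the upper bound with the term $1/N_t$ follows from Theorem 3.3 and $\Gamma_N(\beta_s)\le2\Gamma_N(\beta_t)+2\Gamma_{N_t}(\delta)$. This term matters only when $N_s\ge N_t$ and $\varrho_q(h)\le c/N_t$. In that case $\|\delta\|_2^2\le C\varrho_q(h)$, and $\hat\beta_s$ attains the rate. For the lower bound, use Lemma C.3 with the vectors above, replacing the support size $k$ of the shift by $k\wedge s_1$. ∎

*Lower bound in Proposition 3.6.* Apply Lemma C.3 with $r=1$. In (i), take $s_1$ entries equal to $cw_{s_1}/\sqrt N$. In (ii), take all $p$ entries equal to $ch/p$. Under the stated conditions, both vectors have norm at most $B$ for small $c$, and they give the two required terms. ∎

### C.4 Excess Risk Lower Bound

Consider a family from Lemma C.3. Given a predictor $\tilde\pi$, let $\tilde\beta$ be the member whose target law is closest in Hellinger distance to the joint law defined by $\tilde\pi$. Lemma C.2 and the triangle inequality give $c\iota_t\|\tilde\beta-\beta_t\|_2^2\le4\mathcal E(\tilde\pi)$. This proves the term $\iota_tr^*$.

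For the threshold term, set $\beta_s=\beta_t=0$ and $K=K_t$. Let $[y_0,y_1]$ be $[\iota_t/2,\iota_t]$ in case (a) and $[F_t(-T),F_t(T)]$ in case (b). Put $\ell=(y_1-y_0)/K\asymp\iota_t/K$. For $0<\vartheta\le1/4$, define admissible thresholds by
$$
F_t(\tau_j)=y_0+(j+\vartheta\zeta_j)\ell,\qquad 1\le j<K,
$$
where $\zeta_j=\pm1$ for odd $j$ and $\zeta_j=0$ for even $j$.

Each class probability $\mu_k$ is at least $3\ell/4$ and depends on at most one sign. Changing $\zeta_j$ moves mass $2\vartheta\ell$ between categories $j$ and $j+1$, so the sample divergence is at most $Cn_t\vartheta^2\ell$. At least one of these two categories has probability at most $C\ell$, and the square root of that probability changes by at least $c\vartheta\sqrt\ell$. By Jensen's inequality,
$$
\mathcal E(\tilde\pi)\ge\sum_k\big(\sqrt{\mu_k}-\sqrt{\mathbb E_X\tilde\pi_k(X)}\big)^2 .
$$
Take $\vartheta^2=c\{1\wedge(n_t\ell)^{-1}\}$. Assouad's lemma over the $\lfloor K/2\rfloor$ signs gives the lower bound $cK\vartheta^2\ell\asymp\iota_t\wedge(K/n_t)$. Taking the larger of the two lower bounds completes the proof. ∎

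## D Proof of the Upper Bound in Theorem 3.8

Drop the target index. Let $\mu$ be the vector of marginal class probabilities, let $\hat{\mathbb E}$ denote averaging over $I_3$, and put $r=\|\hat\beta-\beta\|_2$.

*Class frequencies.* For $Z\sim\mathrm{Bin}(n,\mu_k)$, we have $\mathbb E(1+Z)^{-1}\le\{(n+1)\mu_k\}^{-1}$. Before the projection in Step 4, Jensen's inequality therefore gives the classical bound
$$
\mathbb E\,\mathrm{KL}(\mu,\hat\mu)\le\log\sum_k\mu_k^2\,\mathbb E\hat\mu_k^{-1}\le\log\frac{n+K}{n+1}\le\frac{K-1}n. \tag{D.1}
$$
In case (b), $\mu$ belongs to the convex constraint set when $A$ is large. By the Pythagorean inequality of Csiszár (1975), the projection does not increase $\mathrm{KL}(\mu,\hat\mu)$ for any $\mu$ in that set. Thus (D.1) still holds, and $\hat\mu$ has positive entries.

*Deterministic bounds.* After the possible reset in Step 5, we always have $\hat{\mathbb E}\exp(\hat\eta^2/A)\le3$. Hence $\hat{\mathbb E}e^{C|\hat\eta|}$ is bounded for each fixed $C$, and all but a fraction $1/(2A)$ of the $\hat\eta_i$ lie in a fixed interval. Put $\hat G(t)=\hat{\mathbb E}F(t-\hat\eta)$. In case (b), $\hat G(\hat\tau_j)\in[1/A,1-1/A]$, which forces $|\hat\tau_j|\le T'$ for a constant $T'$. In both cases, Lemma C.1 applies to $\tau$ and $\hat\tau$, and $\hat G'\ge cf$ on $\mathcal I$.

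Define
$$
z_k=\mathbb E\gamma_k(\tau,X^\top\beta),\quad\hat z_k=\hat{\mathbb E}\gamma_k(\hat\tau,\hat\eta),\quad e_k=\hat{\mathbb E}\gamma_k(\tau,\hat\eta)-z_k,\quad\bar e^2=\sum_k\pi_k^0e_k^2 .
$$
Then $z_k\asymp\hat z_k\asymp1$, $\mu_k=\pi_k^0z_k$ and $\hat\mu_k=\pi_k(\hat\tau,0)\hat z_k$.

*Sampling error.* The estimator $\hat\beta$ is independent of $I_3$, so we condition on it. Without the reset, parts 1 and 3 of Lemma C.1 show that $e_k$ has absolute mean at most $C(1-\pi_k^0)r$ and variance at most $C/n$. For $A\ge2\sigma^2B^2$, Chebyshev's inequality bounds the probability of a reset by $C/n$. On that event, $|e_k|\le C$. By (C.1),
$$
\mathbb E(\bar e^2\mid\hat\beta)\le C(\iota r^2+1/n). \tag{D.2}
$$

*Thresholds.* Put $\omega=\max_j|F(\hat\tau_j)-F(\tau_j)|$. We have
$$
\hat G(\hat\tau_j)-\hat G(\tau_j)=\sum_{k\le j}(\hat\mu_k-\mu_k-\pi_k^0e_k).
$$
Since $\hat G'\ge cf$, the inequalities of Pinsker and Cauchy–Schwarz give
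$$
\omega^2\le C\{\mathrm{KL}(\mu,\hat\mu)+\bar e^2\}. \tag{D.3}
$$
Parts 1 and 2 of Lemma C.1 also give $|\hat z_k-z_k|\le C\omega+|e_k|$.

*Excess risk.* For a new covariate $X$, put $\eta=X^\top\beta$ and $\eta'=X^\top\hat\beta$. The true and fitted probabilities are $a_k\mu_k$ and $a_k'\hat\mu_k$, where $a_k=\gamma_k(\tau,\eta)/z_k$ and $a_k'=\gamma_k(\hat\tau,\eta')/\hat z_k$. By Lemma C.1, $a_k\vee a_k'\le Ce^{|\eta|+|\eta'|}$ and
$$
|\log(a_k'/a_k)|\le Ce^{C(|\eta|+|\eta'|)}\{\omega+|e_k|+(1-\pi_k^0)|\eta'-\eta|\}.
$$
Apply (C.2), sum over $k$ and integrate over $X$. Using A1 and (C.1), we obtain
$$
\mathcal E(\hat\pi)\le C\{\mathrm{KL}(\mu,\hat\mu)+\omega^2+\bar e^2+\iota r^2\}.
$$
Take expectations here and in (D.3). The result follows from (D.1), (D.2), Theorem 3.3 and the identity $\iota_t/N_t=1/n_t$. ∎

## E Proof of Proposition 3.10

Let $n$ be even, and let $h,\vartheta$ be small positive constants. In this section, $c$ and $C$ may depend on the fixed tuning and model constants of Fu and Yang, but not on $h$ or $\vartheta$. Put $k=\lceil\vartheta^2h^2n/\log n\rceil$ and $u=k^{-1/2}(e_2+\dots+e_{k+1})$. Take zero thresholds and
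$$
X^{(s)}\sim N(0,\mathrm{Id}),\qquad X^{(t)}\sim N\big(0,\ \mathrm{Id}+\tfrac12(e_1u^\top+ue_1^\top)\big).
$$
The covariance eigenvalues lie in $[1/2,3/2]$. Conditions C1–C4 hold with $s_1=1$, and the sample-size conditions hold for large $n$. Both penalties have order $\sqrt{\log n/n}$, so $\varsigma:=\sqrt k\lambda_t\asymp\vartheta h$.

*The population fit.* The pooled risk is strictly convex. It is invariant under changing the signs of both thresholds, and under changing the sign of the component of $\beta$ orthogonal to $e_1$ and $u$. A stationary point among the parameters with zero thresholds and coefficient $\bar\beta=\alpha_1e_1+\alpha_2u$ is therefore the global minimizer.

The two equations for $(\alpha_1,\alpha_2)$ do not depend on $n$. Let $\rho\in\{1/3,1/2\}$ be the pooling weight of the target, and let $\Sigma=\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$. The implicit function theorem at $h=0$ gives
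$$
(\alpha_1,\alpha_2)^\top=h\rho\{(1-\rho)\mathrm{Id}+\rho\Sigma\}^{-1}\Sigma(1,0)^\top+O(h^2).
$$
In particular,
$$
\alpha_2=\frac{\rho(1-\rho)}{2(1-\rho^2/4)}\,h+O(h^2)\ge ch .
$$
For small $h$, this minimizer is interior to the optimization set.

*The pooling step.* The pooled gradient at the population minimizer is centered and has sub-Gaussian coordinates. With probability tending to one, its sup-norm is at most $\lambda_{\rm pool}/2$. Lemma B.3 of Fu and Yang (2026) requires only C1–C4 and their sample-size condition. It shows that, with probability tending to one, the Bregman increment of the pooled loss at this minimizer is at least $c\|v\|_2^2-C\lambda_{\rm pool}^2\|v\|_1^2$ for every feasible increment $v$.

Let $v$ be the error of the pooled fit relative to the population minimizer. Since $\bar\beta$ is $(k+1)$-sparse, the basic inequality gives
$$
\|v\|_1\le C\sqrt k\|v\|_2,\qquad(c-C\varsigma^2)\|v\|_2^2\le C\varsigma\|v\|_2 .
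$$
Consequently,
$$
\|\hat\beta_{\rm pool}-\bar\beta\|_2\le C\varsigma,\qquad\|\hat\beta_{\rm pool}-\beta_t\|_1\le Ch\sqrt k. \tag{E.1}
$$

*The correction step.* Let $\mathcal L$ be the correction loss, let $\hat\beta_t$ be the coefficient block of $\hat\psi$, and put $\Delta=\hat\psi-\psi^*$. Suppose that $\|\Delta\|_2\le\vartheta\varsigma$. With probability tending to one, $\|\nabla\mathcal L(\psi^*)\|_\infty\le\lambda_t/2$. Comparison of the objective at $\hat\psi$ and $\psi^*$, together with (E.1), then gives $\|\Delta\|_1\le Ch\sqrt k$.

On the support of $u$, the vector $\bar\beta-\beta_t$ has entries $\alpha_2/\sqrt k$. By (E.1), at most $Ck\varsigma^2/\alpha_2^2\le k/4$ of these coordinates have $\hat\beta_{t,j}\ge\hat\beta_{{\rm pool},j}$, provided $\vartheta$ is small. Since $\hat\psi$ is interior, the optimality conditions give $\nabla_j\mathcal L(\hat\psi)\ge-\lambda_t$ at these coordinates and $\nabla_j\mathcal L(\hat\psi)=\lambda_t$ on the rest of the support. Thus
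$$
u^\top\nabla_\beta\mathcal L(\hat\psi)\ge\varsigma/2. \tag{E.2}
$$

For nonrandom $\Delta$, the quantity $u^\top\nabla_\beta\mathcal L(\psi^*+\Delta)$ is an average of terms $[\mathbf 1\{Y=1\}-F(\tau-X^\top\beta)]u^\top X$, where $(\beta,\tau)=\psi^*+\Delta$. Its mean is at most $C\|\Delta\|_2$. By symmetrization and contraction, the expected supremum of its deviation from the mean over $\|\Delta\|_1\le Ch\sqrt k$ is at most
$$
Cn^{-1/2}+Ch\sqrt{k\log n/n}\le Ch\varsigma
$$
for large $n$. By Markov's inequality, this supremum is at most $10Ch\varsigma$ with probability at least $0.9$.

On all these events, the left side of (E.2) is at most $C(\vartheta+h)\varsigma$, which is a contradiction for small $\vartheta$ and $h$. Hence $\|\hat\psi-\psi^*\|_2>\vartheta\varsigma\ge c\vartheta^2h$ with probability at least $0.9-o(1)$. The argument uses no independence between the two steps, so it covers both algorithms. ∎
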